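# Regret Minimization Is Easy and Best-Arm Identification Is Hard in Risk-Averse Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Instance-optimal bandit algorithms are built on the KL-projection of an arm onto the distributions that would make it best. When arms are ranked by mean and Conditional Value-at-Risk (CVaR), this projection is non-convex, because CVaR is itself a minimum. We determine what the non-convexity costs as the dimension of the minimization grows. Each arm generates $d$ non-negative heavy-tailed losses and is scored by the mean-CVaR of its best portfolio, which is the value of a convex program. For regret minimization, we give a polynomial-time algorithm that attains the lower bound with its exact constant, although that constant is NP-hard to approximate. Best-arm identification behaves differently, even with two arms. Unless NP ⊆ BPP, no polynomial-time algorithm comes within a factor $d^{1-\zeta}$ of the optimal sample complexity, for any $\zeta>0$. A factor $d$ is achievable up to logarithms. More generally, with $Q$ calls to a portfolio solver, the best possible factor is $1+d/\log Q$ up to logarithms.**

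## I. Introduction

In a multi-armed bandit problem, a learner samples sequentially from unknown distributions, or arms. It may want few sub-optimal pulls in $T$ rounds (regret minimization). It may instead want to name the best arm quickly, with error probability at most $\delta$ (best-arm identification). Both goals have instance-dependent lower bounds given by KL-projections [1]–[3]. Optimal algorithms typically evaluate these projections on the observed data, as in [4] for heavy tails. Recent work characterizes when such bounds are statistically attainable [5], [6], without restricting computation.

In finance and insurance, arms are compared by tail risk as well as by mean. Optimal identification under CVaR is treated in [7], and optimal risk-averse regret for bounded or sub-Gaussian arms in [8], [9]. Agrawal, Juneja and Koolen [10] consider a combination of mean and CVaR under a moment bound. They observe that the projection is convex when risk must be raised but non-convex when it must be lowered. They ask for an understanding of the second problem, and for efficient algorithms.

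The non-convexity comes from a minimization inside the risk criterion. In [10] this is over one scalar, which can be searched. In the main use of the criterion, mean-CVaR portfolio selection [11], it is also over $d$ weights. The criterion is still a convex program, but exhaustive search is no longer affordable. Does efficient optimization of risk imply efficient optimal learning of it?

We show that the answer depends on the learner's goal. For regret it is yes (Theorem 4). For identification it is no, and we find the price up to logarithmic factors (Theorems 2, 3 and 5). A super-constant price remains for ordinary long-only portfolios with no further constraints. We know of no earlier bandit model with such a separation. Unlike [10], we take losses to be non-negative.

For combinatorial semi-bandits, an efficient optimization oracle does suffice for optimal identification [12]. Evaluating the regret lower bound is known to be hard in Markov decision processes [13]. Our lower bounds apply to all efficient learners, whether or not they evaluate a projection. Confidence bounds on the value of a stochastic program appear in [14], [15], without instance-optimal guarantees.

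Several of our tools are borrowed. We use Dirichlet resampling as in [8], [16], [17], take the best of many resamples as in [18], and take a minimum over blocks as in [19]. The anti-concentration bound we need is derived from Saint-Raymond's volume inequality [20]. Hiding part of a convex body from an oracle is classical; see [21]. Creating an approximation gap by mapping witnesses through an expanding graph follows Umans [22].

*Roadmap:* Section II gives the model and proves the lower bounds. Section III describes the algorithms. Section IV derives their guarantees from the confidence bounds of Section V. Section VI concludes.

## II. Problem setup and lower bounds

Write $\eta(f)=\int f\,d\eta$, and let $\delta_y$ be the point mass at $y$. Fix $p>1$ and put $h(y)=\|y\|_1^p$. After scaling the known moment bound to 1, the arms $\mu_1,\dots,\mu_K$ belong to

$$\mathcal L=\{\eta\in\mathcal P(\mathbb R_+^d):\ \eta(h)\le1\}.$$

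**The criterion:** Fix rational $\pi,\alpha_1\in(0,1)$ and let $\alpha_2=1-\alpha_1$. The CVaR of a loss $Y$ is

$$c_\pi(Y)=\min_z\Big\{z+\frac{\mathbb E(Y-z)_+}{1-\pi}\Big\}=\max\Big\{\mathbb E[\chi Y]:0\le\chi\le\tfrac1{1-\pi},\ \mathbb E\chi=1\Big\}.\tag{1}$$

Let $o_\pi(Y)=\alpha_1\mathbb EY+\alpha_2c_\pi(Y)$. For every $z$,

$$\mathbb EY\le o_\pi(Y)\le z+\mathbb E(Y-z)_+/(1-\pi).\tag{2}$$

A *mandate* is a non-empty compact convex set $W\subset[0,1]^d$ of portfolios. The score of an arm is

$$o(\eta)=\min_{w\in W}o_\pi(w^\top X),\qquad X\sim\eta,$$

and smaller is better. The criterion of [10] is the case $d=1$, $W=\{1\}$. A *solver* takes a finitely supported law on $\mathbb R_+^d$ and returns its score and an optimal $w$.

For $u=(w,z)\in U:=W\times[0,\frac1{1-\pi}]$, define

$$\ell_u(y)=\alpha_1w^\top y+\alpha_2z+\frac{\alpha_2}{1-\pi}(w^\top y-z)_+.$$

This expression is convex and positively homogeneous in $u$. For $\eta\in\mathcal L$, Markov's inequality puts the minimizing $z$ in (1) in the stated interval. Hence

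$$o(\eta)=\min_{u\in U}\eta(\ell_u),\qquad 0\le\ell_u(0)\le\ell_u(y),\qquad\eta(\ell_u)\le M:=\tfrac2{1-\pi}.$$

Positive constants $c,C$ may change from line to line. They depend only on $p,\pi,\alpha_1$, and on an accuracy parameter $\varepsilon$ where one appears.

**Statistical lower bounds:** Define

$$\mathrm{KL_{inf}}(\eta,x)=\inf\{\mathrm{KL}(\eta,\kappa):\kappa\in\mathcal L,\ o(\kappa)\le x\}.$$

*Lemma 1:* Let $\gamma=\alpha_1(1-\pi)$. For $\eta\in\mathcal L$, $0<x\le M$ and $t\in(0,1)$, we have $\mathrm{KL_{inf}}(\eta,x)\le\log(M/x)$ and

$$\mathrm{KL_{inf}}(\eta,x)\le\mathrm{KL_{inf}}(\eta,(1+\gamma t)x)-\log(1-t).$$

In particular, the non-increasing function $\mathrm{KL_{inf}}(\eta,\cdot)$ is continuous on $(0,\infty)$.

*Proof:* For the first bound, use $(x/M)\eta+(1-x/M)\delta_0$ and (2) with $z=0$. For the second, let $u$ be optimal for $\kappa\in\mathcal L$. Then

$$\kappa(\ell_u)-\ell_u(0)\ge\alpha_1\mathbb E_\kappa w^\top X\ge\gamma\,o(\kappa).$$

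Replacing $\kappa$ by $(1-t)\kappa+t\delta_0$ therefore multiplies the score by at most $1-\gamma t$. It adds at most $-\log(1-t)$ to the divergence. ∎

Let $o^*=\min_ao(\mu_a)$, which we assume positive when stating sample bounds. Let $N_a(T)$ count the pulls of arm $a$ in $T$ rounds. Consider any algorithm whose regret is sub-polynomial on all instances. The usual change of measure [2], [10], with Lemma 1, gives for each sub-optimal arm

$$\liminf_{T\to\infty}\frac{\mathbb EN_a(T)}{\log T}\ge\frac1{\mathrm{KL_{inf}}(\mu_a,o^*)}.\tag{3}$$

For identification we take two arms, labelled so that $o(\mu_1)<o(\mu_2)$. An algorithm stops after $\tau$ pulls and names an arm. It is *$\delta$-correct* if it errs with probability at most $\delta\le1/2$ on every instance with distinct scores. Put

$$D=\inf\{\mathrm{KL}(\mu_1,\kappa_1)+\mathrm{KL}(\mu_2,\kappa_2):\kappa_1,\kappa_2\in\mathcal L,\ o(\kappa_2)<o(\kappa_1)\}.$$

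The characteristic time of [3], [7] lies in $[1/D,2/D]$, so order $\log(1/\delta)/D$ pulls are necessary. The moment bound makes $o$ continuous in total variation on $\mathcal L$. Hence $D$ and the denominator in (3) are positive.

Logarithmic factors are collected in

$$\Gamma(k,x,\delta)=\log\big(3+d+1/k+1/x+\log(1/\delta)\big).$$

For identification, $\Gamma$ means $\Gamma(D,o^*,\delta)$.

**Computational lower bounds:** The first is unconditional.

*Theorem 2 (Solver calls):* For every $d\ge8$ there are a mandate and a two-armed instance, with $D\ge c$ and $o^*=1/(8d)$, such that the following holds. Let $\delta\le2^{-16}$. Suppose an algorithm sees the mandate only through a solver, and is $\delta$-correct for every mandate and solver. If, on this instance, it stops within $n$ pulls and $Q\ge2$ calls with probability at least $1/2$, then

$$n\ge c\Big(1+\frac d{\log Q}\Big)\frac{\log(1/\delta)}D.$$

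Now give the algorithm a description of $W$. Call it *efficient* if its randomized running time is polynomial in that description, $d$, $\log(1/\delta)$, and the bit length of the observations so far. Say it has *overhead* $A$ if there is a polynomial $q$ such that, for all instances and all $\delta$,

$$\mathbb E\tau\le A\,\frac{\log(1/\delta)}D+q(d,1/D,1/o^*).$$

*Theorem 3 (NP-hardness):* Assume NP ⊄ BPP, and let $b>0$ be any constant.

(a) For every $\zeta\in(0,1)$, there is a family of polytopes $W$ with a polynomial-time solver on which no efficient $\delta$-correct algorithm has overhead $d^{1-\zeta}\Gamma^b$.

(b) When $W$ is the probability simplex, no efficient $\delta$-correct algorithm has overhead $\Gamma^b$.

Part (b) relies on risk aversion. With $\alpha_2=0$, the score on the simplex is a minimum of $d$ means, and $\mathrm{KL_{inf}}$ reduces to $d$ convex programs.

The proofs use three elementary facts.

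**(F1)** If $\delta\le2^{-16}$ and a $\delta$-correct algorithm has $\mathbb P_\mu(\tau\le n)\ge1/4$, then $nD\ge\frac1{16}\log(1/\delta)$.

Indeed, stopping by time $n$ with answer 1 has probability at least $1/8$ under $\mu$, and at most $\delta$ under any alternative. Data processing on $n$ samples from each arm gives $nD\ge\frac18\log(1/\delta)-\log2$.

**(F2)** If $\kappa(I)\le\eta(I)/2$ for an event $I$, then $\mathrm{KL}(\eta,\kappa)\ge(\log2-\frac12)\eta(I)\ge\eta(I)/6$.

This follows from the bound $s\log(s/t)-s+t$ on the Bernoulli divergence from below.

**(F3)** If $y\ge0$, $\|y\|_1=1$, $w\in W$ and $\kappa\in\mathcal L$, then

$$o(\kappa)\le w^\top y+\|w\|_\infty\mathrm{KL}(\delta_y,\kappa)/(1-\pi).$$

To see this, note that off $y$, $\kappa$ has mass $t\le\mathrm{KL}(\delta_y,\kappa)$ and $h$-integral at most $t$. By Hölder's inequality, its $\|\cdot\|_1$-integral there is at most $t$. Apply (2) with $z=w^\top y$.

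**The basic instance:** Let $\mu_2$ be uniform on the unit vectors $e_1,\dots,e_d$. Let $\mu_1=\delta_y$ with $y=\frac1{4d}\mathbf 1+\frac34e_1$. Take integers $1\le J<d$ and $s\ge1$, a number $\beta\in(0,1]$, and a family $\mathcal S$ of sets $S\subset[d]$ with $\beta s\le|S|\le s$. Define

$$P(\mathcal S)=\mathrm{conv}\Big(\{\tfrac\beta J\mathbf 1_I:|I|=J\}\cup\{\tfrac1s\mathbf 1_S:S\in\mathcal S\}\Big)+\mathbb R_+^d,$$

and let $W(\mathcal S)=P(\mathcal S)\cap[0,1]^d$. Every portfolio has $\|w\|_1\ge\beta$, so $o(\mu_2)\ge\beta/d$. Also $o(\mu_1)=\beta/(4d)$, attained at $\frac\beta J\mathbf 1_I$ for any $I\not\ni1$. We claim that

$$D\ge\frac{(1-\pi)J}{6d}\ \text{ if }\mathcal S=\emptyset,\qquad D\le\frac sd\log\frac8{\beta(1-\pi)}\ \text{ otherwise}.\tag{4}$$

Suppose $\mathcal S=\emptyset$. Any alternative has $o(\kappa_1)\ge\beta/(2d)$ or $o(\kappa_2)\le\beta/(2d)$. The first case costs at least $(1-\pi)J/(4d)$, by (F3). In the second, (2) shows that some $J$ unit vectors have total $\kappa_2$-mass at most $J/(2d)$, and (F2) applies.

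Suppose $S\in\mathcal S$. Multiply the $\mu_2$-masses of $e_i$, $i\in S$, by $\beta(1-\pi)/8$, and move the excess to 0. By (2), the portfolio $\frac1s\mathbf 1_S$ now scores at most $\beta/(8d)<o(\mu_1)$. This proves (4).

For $\psi\in\mathbb R_+^d$, let $I(\psi)$ index its $J$ smallest coordinates, and put

$$\Phi(\psi)=\frac\beta J\sum_{i\in I(\psi)}\psi_i=\min_{w\in W(\emptyset)}\psi^\top w.$$

Say that $\psi$ *exposes* $S$ if $\frac1s\sum_{i\in S}\psi_i<\Phi(\psi)$. Coordinates outside $I(\psi)$ are at least $\Phi(\psi)/\beta$. Hence

$$\psi\text{ exposes }S\ \Longrightarrow\ |S\setminus I(\psi)|<\beta s.\tag{5}$$

*Proof of Theorem 2:* Use $W(\emptyset)$ with $\beta=1/2$ and $J=\lfloor d/8\rfloor$, and fix a solver. Put $s=\lceil2\log_2(4Q)\rceil$. If $s>d$, then (F1) suffices. Otherwise draw $S$ uniformly among the $s$-subsets of $[d]$, independently of the run. Give $W(\{S\})$ a solver that repeats the original answer whenever that answer remains correct.

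Consider one call. By (1), its objective is $\max_{\psi\in\Psi}\psi^\top w$ for a compact convex set $\Psi\subset\mathbb R_+^d$. By the minimax theorem, its minimum over $W(\emptyset)$ equals $\Phi(\psi)$ for some $\psi\in\Psi$. Unless this $\psi$ exposes $S$, the objective is at least $\Phi(\psi)$ throughout $W(\{S\})$, and the answer remains correct.

By (5), exposure requires more than half of $S$ to lie in $I(\psi)$. This has probability at most $2^s8^{-s/2}\le1/(4Q)$. A union bound over the first $Q$ calls shows that, for some $S$, the algorithm run on $W(\{S\})$ stops within $n$ pulls with probability at least $1/4$.

Now (F1) and (4) give $n\ge c(d/s)\log(1/\delta)$. Since $D\ge c$ for $W(\emptyset)$, the theorem follows. ∎

*Proof of Theorem 3:* Let $N$ be the size of an input to an NP-hard problem; we may take $N$ large. Put $A_0=d^{1-\zeta}\log^{b+1}N$ in (a), and $A_0=\log^{b+1}N$ in (b).

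We will construct, in polynomial time, a mandate, a finitely supported rational instance with best arm 1, and a number $D_0\le1$. The quantities $d$, $1/D_0$ and $1/o^*$ will be polynomially bounded, and

$$D\ge D_0\ \text{ on no-inputs},\qquad D\le D_0/(200A_0)\ \text{ on yes-inputs}.\tag{6}$$

This suffices. Suppose an algorithm with the stated overhead exists. Choose $\delta\le2^{-16}$ so that $\log(1/\delta)$ is polynomial in $N$ and exceeds the additive term $q$ on no-inputs. On those inputs $\Gamma=O(\log N)$, so $\mathbb E\tau\le2A_0\log(1/\delta)/D_0$.

Simulate the algorithm for $n$ pulls, where $n$ is between 8 and 10 times $A_0\log(1/\delta)/D_0$. On no-inputs it stops with probability at least $3/4$. On yes-inputs it stops with probability less than $1/4$, by (F1). Thus NP ⊆ BPP.

*Part (a).* We reduce from satisfiability, adding unused variables so that there are $N$ variables. Let $\alpha=\zeta/6$ and $J=N^{C_0}$, with the integer $C_0$ chosen below.

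Guruswami, Umans and Vadhan [23] give a bipartite graph with the following properties:

- It has $2^{N+1}$ left vertices, each of degree $\Delta=O((N\log J)^{1+1/\alpha})$.
- It has $d\le\Delta^2(2J+1)^{1+\alpha}$ right vertices.
- Any $j\le2J+1$ left vertices have at least $j\Delta/2$ neighbours.
- Neighbours are computable in polynomial time.

In particular $d>J$, and any $J$ right vertices contain the neighbourhoods of at most $2J$ left vertices.

Identify the binary strings of length at most $N$ with distinct left vertices. For an assignment $\mathbf a$, let $S_{\mathbf a}$ be the union of the neighbourhoods of its non-empty prefixes. Use the basic instance with

$$s=N\Delta,\qquad\beta=1/s,\qquad\mathcal S=\{S_{\mathbf a}:\mathbf a\text{ satisfies the formula}\}.$$

The formula serves as the description of $W(\mathcal S)$.

This mandate has a polynomial-time solver. If $\psi$ exposes $S_{\mathbf a}$, then $S_{\mathbf a}\subset I(\psi)$ by (5). Search the binary tree, extending a non-empty prefix only when its neighbourhood lies in $I(\psi)$. This examines at most $4J+2$ strings and finds every exposed $S_{\mathbf a}$. Testing these assignments against the formula gives the minimum of $\psi^\top w$ over $P(\mathcal S)$. Objectives with a negative coordinate are unbounded.

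So linear optimization over $P(\mathcal S)$ takes polynomial time. By the equivalence of optimization and separation [24], so does the mean-CVaR linear program over $W(\mathcal S)$.

For large $N$, $s$ is bounded by a power of $N$ that does not depend on $C_0$. Choose $C_0$ so large that $d\le J^{1+2\alpha}$ and the two bounds in (4) have ratio at least $J^{1-\alpha}$. That ratio is then at least $d^{1-\zeta/2}$, which gives (6).

*Part (b).* A label-cover instance consists of a bipartite graph $(V_1\cup V_2,E)$, an alphabet $\Sigma$, and possibly partial maps $\varphi_e:\Sigma\to\Sigma$. A labelling satisfies $e=(v,v')$ if $\varphi_e$ sends the label of $v\in V_1$ to that of $v'\in V_2$.

By Dinur and Steurer [25], it is NP-hard to distinguish satisfiable instances from those in which at most a fraction $\xi=1/\lfloor\log^{b+2}N\rfloor$ of the edges can be satisfied. The alphabet has polynomial size. We pad it with useless labels so that $\xi|\Sigma|\ge1$.

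Let $V=V_1\cup V_2$, and index the $d=|V||\Sigma|$ coordinates by pairs $(v,\sigma)$. Let $B_1,\dots,B_R\in[-1,1]^d$ be the coefficient vectors of the linear forms

$$\sum_\sigma w_{v\sigma}-\frac{\mathbf 1^\top w}{|V|},\qquad w_{v'\sigma'}-\sum_{\sigma:\varphi_e(\sigma)=\sigma'}w_{v\sigma}.$$

The first form is taken for each vertex $v$, and the second for each edge $e=(v,v')$ and label $\sigma'$. Remove repetitions up to sign. For $i=(v',\sigma')\in V_2\times\Sigma$, put $q_i=\deg(v')/(|E||\Sigma|)$. Set

$$x_0=\frac1{32d},\qquad\rho=\Big(\frac{\alpha_2\pi\xi}{8R|V|}\Big)^2,\qquad x=x_0(1+\rho).$$

Arm 2 has *frequent* atoms $x_0(\mathbf 1\pm B_j)$, each of mass $(1-\rho)/(2R)$. It has *rare* atoms $x_0\mathbf 1+e_i/2$, of mass $\rho q_i$. Arm 1 is the point mass at $x_1\mathbf 1+(1-dx_1)e_1$, where $x_1=x_0(1+\rho/2)$.

Both arms lie in $\mathcal L$, and $o(\mu_1)=x_1$. Apply (F3) with $w$ uniform on the last $d-1$ coordinates. It shows that raising arm 1's score to $x$ costs at least $(1-\pi)\rho/128$.

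Suppose $\mathrm{KL}(\mu_2,\kappa)\le\rho$, and that $Y=w^\top X$ has $o_\pi(Y)\le x$ under $\kappa$. Write $\omega=|V|w$ and $a=\max_j|B_j^\top w|$, and let $\kappa_i$ be the mass of rare atom $i$. The support of $\mu_2$ has $\kappa$-mass at least $e^{-\rho}\ge1-\rho$. Pinsker's inequality gives $\|\kappa-\mu_2\|_1\le\sqrt{2\rho}$. Therefore

$$\mathbb E_\kappa Y/x_0\ge1-\rho-a\sqrt{2\rho}+16|\Sigma|\sum_i\kappa_i\omega_i.$$

Each frequent atom has $\kappa$-mass at least $1/(4R)$. In (1), choose $\chi$ to shift mass $\pi/(4R)$ between the two atoms of a $j$ attaining $a$. This gives

$$c_\pi(Y)\ge\mathbb E_\kappa Y+\pi x_0a/(2R).$$

Since $\sqrt{2\rho}\le\alpha_2\pi/(4R)$, the inequality $o_\pi(Y)\le x$ forces

$$a\le\frac{8R\rho}{\alpha_2\pi}\le\frac\xi{|V|},\qquad\sum_i\kappa_i\omega_i\le\frac\rho{8|\Sigma|}.\tag{7}$$

The first bound gives $|\sum_\sigma\omega_{v\sigma}-1|\le\xi$ for every $v$, so $\sum_iq_i\omega_i\ge1/(2|\Sigma|)$. In particular, (7) is impossible for $\kappa=\mu_2$. Hence $o(\mu_2)>x$, and arm 1 is best.

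Consider a no-input. Label each $v$ independently, with probabilities proportional to $\omega_{v\sigma}$. By (7), the edge $(v,v')$ is satisfied with probability at least $\frac14(\sum_{\sigma'}\omega_{v'\sigma'}^2-2\xi)$. Averaging over edges gives $\sum_iq_i\omega_i^2\le6\xi/|\Sigma|$.

Let $I=\{i:\kappa_i\le\rho q_i/2\}$. By (7), $\sum_{i\in I}q_i\omega_i\ge1/(4|\Sigma|)$. Cauchy–Schwarz then gives $\sum_{i\in I}q_i\ge1/(96\xi|\Sigma|)$. Every alternative must lower arm 2's score to $x$ or raise arm 1's score to $x$. Using (F2) for the former,

$$D\ge D_0:=\frac{(1-\pi)\rho}{576\,\xi|\Sigma|}.$$

On a yes-input, let $\omega$ be the indicator of a satisfying labelling. Under $\mu_2$ we have $Y=x_0$, except on rare atoms of total mass $\rho/|\Sigma|$, where $Y=x_0(1+16|\Sigma|)$. Multiply their masses by $(1-\pi)/64$ and move the excess to 0. By (2), the score falls to at most $x_0(1+\rho/4)<x_1$. Thus $D\le C\rho/|\Sigma|\le C\xi D_0$, which gives (6). ∎

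The yes-case alternatives change only arm 2, and $\mathrm{KL_{inf}}(\mu_2,o^*)\ge D$ by Lemma 1. So the regret constant in (3) is NP-hard to approximate within $d^{1-\zeta}$.

## III. The algorithms: RS-LCB and RS-ID

Both algorithms replace the non-convex projection by resampling (RS). We count solver calls and, as is usual for bandit algorithms, treat real arithmetic as exact. All other work is polynomial in $d$ and the numbers of arms, pulls and calls.

**Resampling:** For a measure $\nu$ of mass at most 1, write $\bar\nu=\nu+(1-\nu(1))\delta_0$. Given a block $X_1,\dots,X_m$, draw $Z$ uniformly from $\{Z\in\mathbb R_+^m:\sum_iZ_i\le1\}$, and put $\nu=\sum_iZ_i\delta_{X_i}$. The *value* of this resample is $o(\bar\nu)$ if $\bar\nu\in\mathcal L$, and $M$ otherwise.

**Lower confidence sequence:** The parameters are $\delta$ and an integer $1\le r\le\lceil\log(1/\delta)\rceil$. For $j\ge1$, let

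$$m_j=\lceil e^{\sqrt j}\rceil,\qquad Q_j=\big\lceil36(m_j+1)^2(2j^2/\delta)^{1/r}\big\rceil.$$

When $rm_j$ observations are available, split them into $r$ blocks of size $m_j$. Resample each block $Q_j$ times, and record the smallest of all the values. Let $L_n$ be the largest number recorded by time $n$, or 0 if there is none. Up to time $n$ this takes $O(\delta^{-1/r}n^2\log^6n)$ calls.

**Upper certificates:** For $x\ge0$, let $\mathcal G(x)$ consist of the functions

$$g=1+\lambda_1(h-1)+\lambda_2(x-\ell_u),\qquad\lambda_1,\lambda_2\ge0,\ u\in U,$$

that are non-negative on $\mathbb R_+^d$. By homogeneity, $g$ is concave in the $d+3$ parameters $(\lambda_1,\lambda_2,\lambda_2u)$, which range over a closed convex set. A sample of size $n$ *certifies* $x$ if some $g\in\mathcal G(x)$ has

$$\sum_{i\le n}\log g(X_i)\ge b_n:=1+\log\frac{2n^2}\delta+(d+3)\log\big(3(d+3)(n+1)\big).$$

It then certifies every larger level too. To *test* $x$, compute the maximum of the left side over $\lambda_2\le2^n$ to within 1. Accept if the result is at least $b_n+1$.

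The test is a convex program. Non-negativity of $g$ need only be checked on the coordinate axes, where it is explicit. Replacing $W$ by $(W+\mathbb R_+^d)\cap[0,2]^d$ leaves the value unchanged, and linear optimization over $W+\mathbb R_+^d$ is a solver call at a point mass. Mixing $g$ with weight $1/(4n)$ on $(1+h)/2$ loses less than $1/2$, and gives the objective a polynomial Lipschitz constant. The ellipsoid method [24] therefore performs the test with $\mathrm{poly}(n,d)$ calls and operations.

**RS-LCB:** Epoch $i\ge0$ consists of rounds $2^i,\dots,2^{i+1}-1$. In this epoch, run a fresh lower confidence sequence on each arm's entire history, with $r=1$ and error level $2^{-i}/(i+2)^2$. In each round, pull an arm with the smallest current bound.

**RS-ID:** At step $n$, pull both arms. For each arm, use its sample to test the other arm's current $L_n$. If a test accepts, stop and name the arm whose sample passed it. All sequences and tests use error level $\delta/2$.

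## IV. Theoretical guarantees

*Theorem 4 (Optimal regret in polynomial time):* RS-LCB makes $O(KT^3\log^8T)$ calls in $T\ge2$ rounds. For a sub-optimal arm $a$, let $k=\mathrm{KL_{inf}}(\mu_a,o^*)$ and $\Gamma=\Gamma(k,o^*,1/T)$. For every $\varepsilon\in(0,1]$,

$$\mathbb EN_a(T)\le\frac{(1+\varepsilon)\log T+Cd\,\Gamma^2}k.$$

In particular, RS-LCB attains (3) on every instance with $o^*>0$.

*Proof:* The count of calls follows by summing over epochs.

Fix an optimal arm. Call epoch $i$ bad if that arm's epoch-$i$ sequence ever exceeds $o^*$. By Proposition 6(a) below, the expected number of rounds in bad epochs is at most $\sum_i(i+2)^{-2}<1$.

Let $\tau_i$ be the first sample size at which arm $a$'s epoch-$i$ sequence exceeds $o^*$. In a good epoch, arm $a$ is pulled only while it has fewer than $\tau_i$ observations. Hence

$$\mathbb EN_a(T)\le1+\mathbb E\max_{i\le\log_2T}\tau_i.$$

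Proposition 6(b) and a union bound give

$$\mathbb P\big(\max_i\tau_i>n\big)\le\exp\Big(-\frac{kn-(1+\varepsilon)\log T-Cd\Gamma^2}{C\Gamma}\Big).$$

Here the $\log\log T$ terms have been absorbed into $Cd\Gamma^2$. Cap this bound at 1 and sum over $n$. Additive constants are absorbed as well, because $k\le C\Gamma$ by Lemma 1. ∎

*Theorem 5 (Identification):* RS-ID is $\delta$-correct. It makes at most $\delta^{-1/r}\mathrm{poly}(n,d)$ calls in $n$ steps, and

$$\mathbb E\tau\le C\,\frac{\log(1/\delta)+r\,d\,\Gamma^2}D.$$

Three choices of $r$ complete the picture:

- With $r=1$ the overhead is constant, so the gaps in Section II are purely computational.
- With $r=\lceil\log(1/\delta)\rceil$ the running time is polynomial and the overhead is $Cd\Gamma^2$. This matches Theorem 3(a).
- With $r=\lceil2\log(1/\delta)/\log Q\rceil$ we match Theorem 2 up to a factor $C\Gamma^2$. This holds for all $Q$ between a fixed polynomial in $(d,\log(1/\delta))$ and $1/\delta$.

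The parameter $r$ also explains the separation. A horizon $T$ calls for $\delta\approx1/T$, and a regret minimizer can afford $1/\delta$ resamples. An efficient identification algorithm cannot.

*Proof of Theorem 5:* If arm 2 is named, then either arm 1's sequence exceeded $o(\mu_1)$, or arm 2's sample certified the level $o(\mu_1)<o(\mu_2)$. Each event has probability at most $\delta/2$, by Propositions 6(a) and 7(a). The count of calls follows from Section III.

The function $\mathrm{KL_{inf}}(\mu_2,\cdot)$ is at least $D$ below $o^*$ and vanishes at $o(\mu_2)$. By Lemma 1, $D\le C\Gamma$, and some $x\in[o^*,o(\mu_2))$ has $\mathrm{KL_{inf}}(\mu_2,x)=D/2$. The same lemma gives

$$o(\mu_2)-x\ge\gamma x(1-e^{-D/2}).\tag{8}$$

Take $f\in\mathcal G(x)$ from Proposition 7(b), with $\eta=\mu_1$ and $\eta'=\mu_2$. By the definition of $D$, for every $x'\in(0,x)$,

$$\mu_1(\log f)+\mathrm{KL_{inf}}(\mu_2,x')\ge D.$$

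Letting $x'\uparrow x$ gives $\mu_1(\log f)\ge D/2$.

By (8), both $\lambda_2$ and $\mu_1(f)\le1+\lambda_2x$ are at most $e^{C\Gamma}$. So $f$ meets the restriction $\lambda_2\le2^n$ once $n\ge C\Gamma$. For such $n$, the algorithm has stopped if arm 2's $L_n$ exceeds $x$ and arm 1's sample has $\sum_{i\le n}\log f(X_i)\ge b_n+2$.

Proposition 6(b) bounds the probability that the first condition fails. By Lemma 10 and Markov's inequality, the second fails with probability at most

$$\exp\big(\theta(b_n+2-nD/4)\big),\qquad\theta=c/\Gamma.$$

Finally, $b_n\le\log(1/\delta)+Cd\Gamma+nD/8$. Summing both tails beyond $n=C(\log(1/\delta)+rd\Gamma^2)/D$ proves the claim. ∎

## V. Confidence bounds for $o(\cdot)$

Throughout this section, the observations are i.i.d. from $\eta\in\mathcal L$.

*Proposition 6:* (a) $\mathbb P(\exists n:L_n>o(\eta))\le\delta$.

(b) Let $0<x<o(\eta)$, $k=\mathrm{KL_{inf}}(\eta,x)$, $\Gamma=\Gamma(k,x,\delta)$ and $\varepsilon\in(0,1]$. For all $n$,

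$$\mathbb P(L_n\le x)\le\exp\Big(-\frac{kn-(1+\varepsilon)\log(1/\delta)-Crd\Gamma^2}{Cr\Gamma}\Big).$$

*Proposition 7:* (a) A fixed level $0\le x<o(\eta)$ is ever certified with probability at most $\delta$.

(b) Suppose $0\le x<o(\eta')$ for some $\eta'\in\mathcal L$. Then some $f\in\mathcal G(x)$ has $\lambda_2\le1/(o(\eta')-x)$ and $\eta(1/f)\le1$, and satisfies, for every $x'<x$,

$$\eta(\log f)\ge\inf\{\mathrm{KL}(\eta,\kappa):\kappa\in\mathcal L,\ o(\kappa)>x'\}.$$

We need three lemmas. The first is a discrete form of the shrinking argument for universal portfolios [26]. The second is the familiar numeraire property [27].

*Lemma 8:* Let $S$ be compact and convex, of dimension at most $j\ge1$, and let $t\in(0,1]$. Then $S$ has a subset of at most $(3j/t)^j$ points that meets $(1-t)s+tS$ for every $s\in S$.

*Proof:* By John's theorem we may assume, within the affine hull, that $S$ contains the unit ball and lies in the concentric ball of radius $j$. A maximal $t$-separated subset has at most $(1+2j/t)^j$ points. It meets the ball of radius $t$ around $(1-t)s\in S$, and that ball lies in $(1-t)s+tS$. ∎

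*Lemma 9:* Let $g_s\ge0$ be concave and continuous in a parameter $s$ from a compact convex subset of a Euclidean space. Suppose the family has an $\eta$-integrable envelope and contains the constant 1. Then some member $f$ is positive $\eta$-a.s. and has $\eta(g_s/f)\le1$ for all $s$.

*Proof:* By Fatou's lemma, $\eta(\log g_s)$ attains its maximum, which is non-negative, at some $f$. Concavity gives $\eta(\log(1-t+tg_s/f))\le0$. Divide by $t$ and let $t\downarrow0$, using monotone convergence. ∎

*Lemma 10:* Suppose $\eta(1/f)\le1$, $\eta(f)\le A$ and $\eta(\log f)\ge k>0$. Put $H=2\log(e+A/k)$. If $a\in(0,1)$ and $0<\theta\le a/(1+H)$, then

$$\eta(f^{-\theta})\le e^{-\theta(1-a)k}.$$

*Proof:* Let $\phi(s)=e^{-s}-1+s\ge0$ and $\bar k=\eta(\log f)$. Then $\eta(\phi(\log f))\le\bar k$.

For $s\le0$, the power series gives $\phi(\theta s)\le\theta^2\phi(s)$. For $s\ge0$, we have $\phi(\theta s)\le\theta^2s^2/2$. On $[0,H]$, the inequality $\phi(s)\ge s^2/(2+s)$ gives $s^2/2\le(1+H/2)\phi(s)$. Beyond $H\ge2$, we have $s^2\le H^2e^{s-H}$.

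Since $AHe^{-H}\le Ae^{-H/2}\le k$, these bounds give

$$\eta(\phi(\theta\log f))\le\theta^2(1+H)\bar k\le a\theta\bar k.$$

Hence $\eta(f^{-\theta})\le1-\theta(1-a)\bar k$. ∎

For $x>\ell_u(0)$, let $\mathcal F(u,x)$ be the convex hull of the three non-negative functions

$$1,\qquad h,\qquad\frac{\ell_u-\ell_u(0)}{x-\ell_u(0)}.$$

Directly from the definitions,

$$\nu(g)\le1\ \ \forall g\in\mathcal F(u,x)\iff\nu(1)\le1,\ \ \bar\nu\in\mathcal L,\ \ \bar\nu(\ell_u)\le x.\tag{9}$$

*Proof of Proposition 6(a):* Fix $x>o(\eta)$, let $u$ be optimal for $\eta$, and write $\mathcal F=\mathcal F(u,x)$. Then $\eta(g)\le1$ on $\mathcal F$. Given a block of size $m$, let $P$ be the conditional probability that a resample has value at most $x$. Consider

$$B=\bigcup_{g\in\mathcal F}\ \prod_{i=1}^m[-g(X_i),g(X_i)].$$

This is a convex body, invariant under coordinate sign changes. Its polar is

$$B^\circ=\Big\{Z:\sum_i|Z_i|g(X_i)\le1\ \ \forall g\in\mathcal F\Big\}.$$

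The resampling weights have density $m!$, so (9) gives $P\ge m!\,2^{-m}\mathrm{vol}(B^\circ)$. Saint-Raymond's theorem [20] states that every convex body with this symmetry satisfies $\mathrm{vol}(B)\mathrm{vol}(B^\circ)\ge4^m/m!$. Therefore

$$1/P\le2^{-m}\mathrm{vol}(B).$$

Apply Lemma 8 to $\mathcal F$ with $t=1/(m+1)$. It gives at most $36(m+1)^2$ functions $g'\in\mathcal F$, chosen independently of the data, such that each $g\in\mathcal F$ is at most $(1+1/m)g'$ for one of them. Thus

$$\mathbb E[1/P]\le e\sum_{g'}\mathbb E\prod_ig'(X_i)\le36e(m+1)^2.$$

Since $(1-P)^Q\le1/(eQP)$, all $Q_j$ resamples of a block of size $m_j$ exceed $x$ with probability at most $(\delta/2j^2)^{1/r}$. The $r$ blocks are independent, so the $j$th recorded number exceeds $x$ with probability at most $\delta/(2j^2)$. Sum over $j$ and let $x\downarrow o(\eta)$. ∎

*Proof of Proposition 6(b):* Put $a=\varepsilon/8$ and $\xi=\frac12\gamma x(1-e^{-a\min(k,1)})$. By Lemma 1,

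$$\mathrm{KL_{inf}}(\eta,x+2\xi)\ge(1-a)k,\qquad k\le C\Gamma.$$

Also $\log(M/\xi)\le C\Gamma$.

Apply Lemma 8 to $U$ with $t=\xi/M$. Keep only the points with $\ell_u(0)\le x+\xi$, and call the resulting set $U'$. It has at most $e^{Cd\Gamma}$ elements. If a resample has value at most $x$, then $\bar\nu\in\mathcal L$. By convexity in $u$, some $u\in U'$ then has $\bar\nu(\ell_u)\le x+\xi$.

For each $u\in U'$, take $f_u\in\mathcal F(u,x+2\xi)$ from Lemma 9. Let $\nu_u$ have density $1/f_u$ with respect to $\eta$. By (9), $\bar\nu_u$ lies in $\mathcal L$ and has score at most $x+2\xi$. Hence

$$\eta(\log f_u)\ge\mathrm{KL}(\eta,\bar\nu_u)\ge(1-a)k.$$

Moreover, $\eta(1/f_u)\le1$ and $\eta(f_u)\le M/\xi$. Lemma 10 gives $\eta(f_u^{-\theta})\le e^{-\theta(1-2a)k}$ for a common $\theta=c/\Gamma\le1$.

By (9), a resample of value at most $x$ satisfies $\sum_iZ_if_u(X_i)\le1$ for some $u\in U'$. For fixed $u$, the volume formula for a simplex bounds the conditional probability of this by $\prod_if_u(X_i)^{-1}$. Now use $\min(1,\sum_us_u)\le\sum_us_u^\theta$. For $m=m_j\le n/r$, we obtain

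$$\mathbb P(L_n\le x)\le r\,|U'|\,Q_j^\theta\,e^{-\theta(1-2a)km}.$$

Since $j\le m$,

$$\log Q_j\le\tfrac1r\log\tfrac1\delta+\log(Cm^4)\le\tfrac1r\log\tfrac1\delta+akm+C\Gamma.$$

Since $m_{j+1}/m_j\to1$, the largest admissible $m$ is at least $(1-a)n/r-C$. Using $\log r\le\Gamma$, we conclude that

$$\log\mathbb P(L_n\le x)\le Cd\Gamma+\frac\theta r\Big(\log\frac1\delta-(1-4a)kn\Big).$$

This is the claim, because $1/(1-4a)\le1+\varepsilon$. If no $m_j$ is admissible, then $n<3r$ and the claimed bound exceeds 1. ∎

*Proof of Proposition 7:* Suppose $x<o(\eta')$ and $g\in\mathcal G(x)$. The inequality $\eta'(g)\ge0$ gives $\lambda_2\le1/(o(\eta')-x)$, and $g(0)\ge0$ gives $\lambda_1\le1+\lambda_2x$. So the parameter set is compact.

For (a), take $\eta'=\eta$. Then $\eta(g)\le1$ on $\mathcal G(x)$. Apply Lemma 8 to the parameters, with $t=1/(n+1)$. By concavity,

$$\sup_g\prod_{i\le n}g(X_i)\le e\sum_{g'}\prod_{i\le n}g'(X_i),$$

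where the sum has at most $(3(d+3)(n+1))^{d+3}$ terms. By Markov's inequality, certification at time $n$ has probability at most $\delta/(2n^2)$. Sum over $n$.

For (b), take $f$ from Lemma 9. Fix $t\in(0,1)$, and let $\nu$ have density $(1-t)/f$ with respect to $\eta$. Since $1,h\in\mathcal G(x)$, we have $\eta(1/f)\le1$, and both $s_0=1-\nu(1)$ and $s_1=1-\nu(h)$ are positive. Every probability measure $\kappa\ge\nu$ has

$$\mathrm{KL}(\eta,\kappa)\le\eta(\log f)-\log(1-t).$$

It therefore suffices to show that $\sup\{o(\kappa):\kappa\in\mathcal L,\ \kappa\ge\nu\}\ge x$, and then let $t\downarrow0$.

Suppose not. By the minimax theorem, some $u\in U$ has $\sup_\kappa\kappa(\ell_u)<x$ over this set. The remainder $\kappa-\nu$ is any measure of mass $s_0$ whose $h$-integral is at most $s_1$. The measure $s_0\delta_0$ is strictly feasible, so Lagrange duality gives $\lambda\ge0$ with

$$\nu(\ell_u)+s_0H+\lambda s_1<x,\qquad H:=\sup_y\big(\ell_u(y)-\lambda h(y)\big).$$

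The function $G=H+\lambda h-\ell_u$ is non-negative, and this inequality says that $\nu(G)>H+\lambda-x$. Also $0\le\eta'(G)<H+\lambda-x$. Thus $G/(H+\lambda-x)$ belongs to $\mathcal G(x)$ and has $\nu$-integral greater than 1. This contradicts the choice of $f$. ∎

## VI. Conclusion

The non-convex KL-projection of mean-CVaR bandits has different consequences for the two classical objectives. Optimal regret is attainable in polynomial time, with the number of assets entering only an additive term. Efficient best-arm identification must pay a factor nearly linear in that number, unless NP ⊆ BPP. With $Q$ solver calls the factor is $1+d/\log Q$ up to logarithms, unconditionally.

Three questions remain. For the simplex mandate, our bounds place the efficient overhead between every polylogarithm and $d\Gamma^2$. We do not know whether the factor $\Gamma^2$ is needed. Finally, we have treated only non-negative losses, and the price of efficient identification with heavy-tailed gains is open.

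## References

[1] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, 1985.

[2] A. N. Burnetas and M. N. Katehakis, "Optimal adaptive policies for sequential allocation problems," *Adv. Appl. Math.*, vol. 17, 1996.

[3] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," in *COLT*, 2016.

[4] S. Agrawal, S. Juneja, and W. M. Koolen, "Regret minimization in heavy-tailed bandits," in *COLT*, 2021.

[5] A. Ramdas, "Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values," arXiv:2612.15875, 2026.

[6] R. Degenne and G. Serré, "The optimal rates of sequential testing and bandit identification," arXiv:2612.05673, 2026.

[7] S. Agrawal, W. M. Koolen, and S. Juneja, "Optimal best-arm identification methods for tail-risk measures," in *NeurIPS*, 2021.

[8] D. Baudry, R. Gautron, E. Kaufmann, and O.-A. Maillard, "Optimal Thompson sampling strategies for support-aware CVaR bandits," in *ICML*, 2021.

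[9] J. Q. L. Chang, "Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards," arXiv:2606.09191, 2026.

[10] S. Agrawal, S. Juneja, and W. M. Koolen, "Regret-minimization in risk-averse bandits," in *Indian Control Conference*, 2021.

[11] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *J. Risk*, vol. 2, 2000.

[12] R.-C. Tzeng, P.-A. Wang, A. Proutiere, and C.-J. Lu, "Closing the computational-statistical gap in best arm identification for combinatorial semi-bandits," in *NeurIPS*, 2023.

[13] V. Boone and O.-A. Maillard, "The regret lower bound for communicating Markov decision processes," arXiv preprint, 2025.

[14] W.-K. Mak, D. P. Morton, and R. K. Wood, "Monte Carlo bounding techniques for determining solution quality in stochastic programs," *Oper. Res. Lett.*, vol. 24, 1999.

[15] V. Guigues, A. Juditsky, and A. Nemirovski, "Non-asymptotic confidence bounds for the optimal value of a stochastic program," arXiv:1601.07592, 2016.

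[16] C. Riou and J. Honda, "Bandit algorithms based on Thompson sampling for bounded reward distributions," in *ALT*, 2020.

[17] D. Baudry, K. Suzuki, and J. Honda, "A general recipe for the analysis of randomized multi-armed bandit algorithms," arXiv preprint, 2023.

[18] D. Tiapkin *et al.*, "Optimistic posterior sampling for reinforcement learning with few samples and tight guarantees," in *NeurIPS*, 2022.

[19] A. Nemirovski and A. Shapiro, "Convex approximations of chance constrained programs," *SIAM J. Optim.*, vol. 17, 2006.

[20] J. Saint-Raymond, "Sur le volume des corps convexes symétriques," *Séminaire d'Initiation à l'Analyse*, Univ. Paris VI, 1980/81.

[21] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits, "Deterministic and randomized polynomial-time approximation of radii," *Mathematika*, vol. 48, 2001.

[22] C. Umans, "Hardness of approximating $\Sigma_2^p$ minimization problems," in *FOCS*, 1999.

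[23] V. Guruswami, C. Umans, and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *J. ACM*, vol. 56, 2009.

[24] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[25] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *STOC*, 2014.

[26] A. Blum and A. Kalai, "Universal portfolios with and without transaction costs," *Mach. Learn.*, vol. 35, 1999.

[27] M. Larsson, A. Ramdas, and J. Ruf, "The numeraire e-variable and reverse information projection," *Ann. Statist.*, vol. 53, 2025.
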